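# Tight Iteration Bounds for Tree Distances in Iterative Graph Neural Networks with Random Features and Max Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative graph neural network (IterGNN) of Tang et al. learns to stop after about $d/2$ iterations when two marked nodes are at distance $d$, and its authors argue that this is optimal. We show that with random node features, the stopping module itself can break this limit. First, for each $\delta>0$ we construct one bias-free ReLU network that estimates the distance on every $n$-node tree within relative error $\delta$, with probability $1-\delta$, in $O(n/\log n)$ iterations. Second, we determine the optimal worst-case iteration number on trees for a max readout of sufficiently large constant width. It is $\Theta(n)$ for fixed depth, $\Theta(n/\log n)$ when the stopping time is sampled, and $\Theta(\sqrt{n\log n})$ for the differentiable expectation that IterGNN returns. For exact distances the rates are $\Theta(n)$, $\Theta(n)$ and $\Theta(\sqrt{n\log n})$. The square-root upper bound uses networks that depend on $n$ and have unrestricted size and precision. The lower bounds hold on paths, for arbitrary layers, hidden width and precision.

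## 1 Introduction

A graph neural network (GNN) moves information one edge per layer, so larger graphs call for more layers. Tang et al. [1] meet this need with IterGNN, which repeats one layer until a learned stopping criterion fires. On the unweighted shortest path problem their model stops after about $d/2$ iterations. They call this optimal because, before that time, no node has heard from both the source and the target [1, Section 5.1 and appendix].

For anonymous deterministic nodes the argument is right in the worst case. On a long path, sliding the target away from the source does not change the multiset of radius-$T$ views while $2T<d$. But [1] also uses *random node features*, for component counting, and its stopping criterion pools over the *whole graph*. We ask how far the iteration number can fall when these two ingredients are combined.

It may seem that nothing is gained, since the pooled vector never enters the message passing. We identify two gains: 1) a global stopping test can reject random guesses until one is consistent everywhere; and 2) the weights of the differentiable output multiply the results of all tests, so they act as a global memory. Table 1 shows what each is worth.

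**Table 1.** Optimal worst-case iteration numbers on $n$-node trees with random features and success probability $2/3$. The relative error $\delta\le1/3$ and the max-readout width $w\ge w_0(\delta)$ are fixed. Networks may depend on $n$.

| Stopping rule | Relative error $\delta$ | Exact distance |
|---|---|---|
| Fixed depth | $\Theta(n)$ | $\Theta(n)$ |
| Sampled | $\Theta(n/\log n)$ | $\Theta(n)$ |
| Expected (Algorithm 1 of [1]) | $\Theta(\sqrt{n\log n})$ | $\Theta(\sqrt{n\log n})$ |

The paper makes four contributions. **(1)** We give an explicit homogeneous network, independent of $n$, that approximates tree distances in $O(n/\log n)$ iterations. For $d=\Omega(n)$, the regime of the lobster benchmark in [1], this is $O(d/\log d)$. **(2)** We show that size-dependent networks with the expected rule compute any function of a connected graph in $O(\sqrt{n\log n})$ iterations. **(3)** We prove matching lower bounds for max readouts under all three rules. **(4)** As a consequence, for constant-width max readouts the differentiable relaxation can be polynomially faster than the random process it was designed to imitate.

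## 2 Related Work

**Halting and Recurrent GNNs.** Learned halting goes back to adaptive computation time [2], and PonderNet [3] samples its stopping time. Bollen et al. [4] express the graded $\mu$-calculus with a global halting test, and Barlag et al. [5] relate recurrent GNNs to arithmetic circuits. Rosenbluth and Grohe [6] show that recurrent GNNs with random features [7] simulate all algorithms on connected graphs with polynomial overhead. These works concern what can be computed. We study running times below the distance being measured.

**Depth Lower Bounds.** Loukas [8], building on [9], proves $\tilde\Omega(\sqrt n)$ bounds for shortest paths at constant hidden width and logarithmic precision, without a readout. Wang et al. [10] show that node-level distance prediction on cycles needs a radius of the order of the diameter. Our bounds allow unlimited messages and a pooled stopping test at every step. Some restriction on pooling is necessary, since an unrestricted readout makes depth one sufficient [8]. We use max pooling, the default final readout in [1] and one of its two suggested stopping readouts.

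**Tools from Distributed Computing and Complexity.** Certifying a path with one bit per node is standard [11]. Korman et al. [12] note that repeating a local guess until it passes a check needs a slow global notification. IterGNN's stopping test supplies that global step. Our constructions also borrow sliding-window leaders [13], size estimation by minima [14], digit extraction by recurrent networks [15], random landmarks [16] and sum encodings of multisets [17]. The lower bounds use the classical encoding of parity by connectivity [18], together with ideas from sensitivity arguments [19] and sample compression [20]. Lemma 4 is a real-valued relative of the space bound for approximate membership [21].

## 3 Backgrounds

**Instances.** An instance is a connected, undirected, unweighted graph on $n$ nodes with distinct terminals $s,t$ at distance $d$. Each node has a one-hot label (source, target, other) and finitely many random features. All features are independent and uniform on $(0,1)$. We write $v'\sim v$ for adjacency and $\log$ for the binary logarithm. Maxima and inequalities between vectors are coordinatewise.

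**Iterative networks.** The state $h_v^0$ is a function of the attributes of $v$. The body computes $h_v^{j}$ from $h_v^{j-1}$ and the multiset of the neighbors' states. A *max readout of width $w$* is
$$M(h)=\max_v\pi(h_v)\in\mathbb R^w,$$
where $\pi$ is a node-wise map. Write $M^j=M(h^j)$. The confidence at step $j\ge1$ is $c^j=g(M^j)\in[0,1]$. The prediction is $\hat d=\rho(M(h))$, where $h$ is returned by one of three rules.

- *Fixed depth:* return $h^T$, with $T$ chosen in advance.
- *Sampled:* at step $j$, stop with probability $c^j$ and return $h^j$. This is the random process of [1, Section 4.1].
- *Expected:* given $\epsilon\in(0,1)$, stop at the first $J$ with $\prod_{j\le J}(1-c^j)\le\epsilon$. Return $\sum_{j\le J}p^jh^j$, where $p^j=c^j\prod_{i<j}(1-c^i)$. This is Algorithm 1 of [1].

A network *approximates* the distance in $T$ iterations on a class of instances if, on each instance, with probability at least $2/3$ it stops by step $T$ and $|\hat d-d|\le d/2$. It is *exact* if this holds with $|\hat d-d|<1/2$.

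In the lower bounds all modules are arbitrary measurable functions that may depend on $n$. The body and $g$ may also depend on $j$. In the constructions, the body consists of ReLU multilayer perceptrons (MLPs) and sum or max aggregation, $\pi$ selects coordinates, $\rho$ is an MLP, and $g$ is the sigmoid of an MLP. Weights are shared across steps, and arithmetic is exact.

## 4 Method

Sections 4.1 and 4.2 describe two ways to compute with the stopping module. Section 4.3 states the matching lower bounds. Proofs are in the Appendix.

### 4.1 Stopping as a global verifier

The network works in epochs of doubling length $R$, so it does not need to know $n$.

1. **Prune.** Delete non-terminal leaves repeatedly. After about $R$ steps, the remaining tree consists of $O(n/R+1)$ unbranched corridors and the nodes joining them.
2. **Share.** Each corridor node adopts the largest random feature within about $R$ hops. The expected number of distinct values left is $O(n/R+1)$.
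3. **Guess.** All nodes read successive digits of their values at the same time. Each digit is a guess of whether the node lies on the $s$–$t$ path.
4. **Verify.** Stop when no node sees a local inconsistency.
5. **Measure.** Estimate the size of the guessed set from the minima of other random features.

A guess is right everywhere with probability $2^{-O(n/R+1)}$, and an epoch contains about $R$ guesses. These quantities balance at $R\approx n/\log n$.

**Theorem 1** (One homogeneous network for all trees). *Let $0<\delta\le1/3$ and $0<\epsilon\le\delta/10$. There are a constant $C$ and a bias-free ReLU network, with hidden and readout width $O(\delta^{-2}\log(1/\delta))$, such that the following holds under both the sampled and the expected rule. On every tree with $n\ge2$ nodes, with probability at least $1-\delta$, the network stops within $Cn/\log n$ iterations and $|\hat d-d|\le\delta d$.*

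### 4.2 Expected stopping as a global memory

Under the expected rule, a coordinate that always equals $1$ is returned as $1-\prod_j(1-c^j)$. This product can record every pooled vector seen so far. If each readout coordinate reports the radius-$R$ ball of a random node, then $O((n/R)\log n)$ reports cover the graph.

**Theorem 2** (Power of the expected rule). *Let $n,w\ge2$ and $\epsilon\in(0,1)$. Let $\Phi$ be any isomorphism-invariant real function of $n$-node instances. There is a ReLU network, depending on these data, with readout width $w$ and hidden width $w+1$, that has the following property under the expected rule. With probability at least $1-1/n$, it outputs $\Phi$ exactly after $O(1+\sqrt{n\log n/w})$ iterations.*

The MLPs in Theorem 2 are lookup tables. The theorem establishes the limit of the architecture and is not a practical algorithm.

### 4.3 Theoretical analysis of the stopping rules

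**Theorem 3** (Lower bounds for fixed depth and sampled stopping). *On $n$-node paths, with a max readout of width $w$:*

*(a) approximation at fixed depth needs $\Omega(n/w)$ iterations;*

*(b) approximation under the sampled rule needs $\Omega(n/(w+\log n))$ iterations;*

*(c) exact prediction under the sampled rule needs $\Omega(n/w^2)$ iterations.*

*The constants are absolute. The bounds remain valid with unique identifiers and shared randomness.*

**Theorem 4** (Lower bound for expected stopping). *Let $n$ be sufficiently large and $w\le n^{1/5}$. With independent random features and a max readout of width $w$, approximation on $n$-node paths under the expected rule needs at least $\frac1{200}\sqrt{n\ln n/w}$ iterations, for every $\epsilon$.*

Breadth-first search gives the exact distance in $n$ iterations. Together with Theorems 1–4, this proves every entry of Table 1.

## 5 Conclusion

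With random features, a pooled stopping criterion is a computational resource, and for tree distances with max readout we have determined its value up to constant factors. The results concern representation. The constants are large, and we make no claim about what training finds. For a single ReLU network serving all sizes under the expected rule, the optimal rate for approximation remains open between $\sqrt{n\log n}$ and $n/\log n$.

# Appendices

## A Organization of the Appendices

The appendices answer four questions. **(1)** How does one network guess and verify a path at every size (B.1)? **(2)** How do the confidences store a graph (B.2)? **(3)** Why does sampled stopping gain only a logarithm (B.3)? **(4)** Why can expected stopping do no better than covering the graph (B.4)? Auxiliary symbols are local to each proof.

## B Theoretical analysis

### B.1 Proof of Theorem 1: one homogeneous network for all trees

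Put $\eta=\delta/10$, $\gamma=1+\eta$ and $\kappa=\lceil1/\eta\rceil$. By Hoeffding's inequality, there is an odd $m=O(\eta^{-2}\log(1/\eta))$ such that the median of $m$ independent standard exponentials lies in $[(1-\eta)\ln2,(1+\eta)\ln2]$ with probability at least $1-\eta$. Let $P$ be the node set of the $s$–$t$ path, and write $x_+=\max(x,0)$.

**Registers.** Node $v$ permanently stores the constant $1$ (the sum of its one-hot label), a terminal indicator $a_v$, a source indicator $\sigma_v$, and one random feature $\xi_v$. For $i\le m$, let $u_{v,i}$ be the minimum of $\kappa$ further features, using separate features for each $i$. The other registers start at
$$\alpha=\beta=\ell_v=r_v=1,\quad o_v=y_v=x_v=e_{v,i}=0,\quad \zeta_{v,i}=u_{v,i},\quad q_{v,i}=2-u_{v,i}.$$
Each node holds its own copy of the clock $(\alpha,\beta)$. We use the abbreviations
$$\theta=(2\alpha-1)_+,\qquad \operatorname{sel}(A,B)=\min(\theta,A)+\min(1-\theta,B),$$
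$$D_v=\sum_{v'\sim v}\ell_{v'},\qquad b_v=\min\bigl(1,(4x_v-\tfrac32)_+\bigr),\qquad \Delta(x)=\min(2x,2-2x).$$
One step performs the following updates simultaneously:
$$
\begin{aligned}
\alpha&\leftarrow\operatorname{sel}(\beta,2\alpha),\qquad\beta\leftarrow\beta/2,\\
\ell_v&\leftarrow\max\bigl(a_v,\min(\ell_v,(D_v-1)_+)\bigr),\\
o_v&\leftarrow\operatorname{sel}\bigl(\min(\ell_v,1-a_v,(3-D_v)_+),\ o_v\bigr),\\
y_v&\leftarrow\operatorname{sel}\bigl(\min(\ell_v,\xi_v),\ \max(y_v,\max_{v'\sim v}\min(o_v,o_{v'},y_{v'}))\bigr),\\
x_v&\leftarrow\operatorname{sel}(y_v,\Delta(x_v)),\\
\zeta_{v,i}&\leftarrow\gamma\zeta_{v,i},\qquad q_{v,i}\leftarrow\max(q_{v,i}/\gamma,\ 2-\gamma\zeta_{v,i}),\\
e_{v,i}&\leftarrow\gamma^{-1}\min(q_{v,i},\ 2b_v,\ 2-2\sigma_v),\\
r_v&\leftarrow(2-|8x_v-4|)_++(a_v-b_v)_++\Bigl(2b_v-a_v-\sum_{v'\sim v}b_{v'}\Bigr)_++\sum_i(2-\zeta_{v,i})_+.
\end{aligned}
$$
A superscript $j$ on a register denotes its value after $j$ steps.

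We have $\beta^j=2^{-j}$. If $\alpha^j=1$, then $\alpha^{j+1}=2^{-j}$, and $\alpha$ next equals $1$ at step $2j+1$. So $\theta=1$ at steps $0,1,3,7,\dots$, where sel returns its first argument. At all other steps $\theta=0$ and sel returns its second argument. Throughout, $\ell,o\in\{0,1\}$, $x,y\in[0,1]$ and $q,e\in[0,2]$.

**The network.** Replace each additive or clipping constant by a multiple of the stored constant. The update then becomes a bias-free ReLU layer $F$ with sum and max aggregation. We take $\gamma F$ as the body. By homogeneity, $h^j$ is $\gamma^j$ times the registers at step $j$.

The readout pools the constant, $r$, and $e_1,\dots,e_m$. The confidence is
$$c^j=\operatorname{sigmoid}\bigl(\Lambda(\gamma^j-2\gamma^j\max_v r_v^j)\bigr),$$
where $\Lambda$ is large enough that
$$\exp(-\Lambda)\le\epsilon,\qquad\sum_{j\ge1}2\gamma^j\exp(-\Lambda\gamma^j)\le\eta.\tag{1}$$
The head outputs $(\ln2)/\kappa$ times the median of the $m$ pooled $e$-coordinates. A sorting network computes this median without biases.

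Call a step $j\ge1$ *sound* if $r_v^j<1$ for all $v$, and *clean* if $r_v^j=0$ for all $v$.

**Lemma 1.** *At a sound step $j$, the value $\gamma^je_{v,i}^j$ is $0$ for $v\notin P\setminus\{s\}$, and lies in $[(1-\eta^2)/u_{v,i},\,1/u_{v,i}]$ for $v\in P\setminus\{s\}$.*

*Proof.* Consider the registers at step $j-1$. The first term of $r_v$ forces $x_v\notin[3/8,5/8]$, so every $b_v$ is $0$ or $1$. The next two terms are then integers, so they vanish.

Hence $Q=\{v:b_v=1\}$ contains both terminals. Each terminal has a neighbor in $Q$, and every other node of $Q$ has at least two. Each component of the forest induced by $Q$ therefore has at least two leaves, and all its leaves are terminals. This gives $Q=P$.

Write $u=u_{v,i}$. By induction,
$$\gamma^{j-1}q_{v,i}^{j-1}=\max_{0\le l<j}(2\gamma^l-\gamma^{2l}u)=\max_{0\le l<j}\frac{1-(1-\gamma^lu)^2}{u}.$$
The last term of $r_v$ forces $\gamma^{j-1}u>1$. So $\gamma^lu\in[1,1+\eta]$ for some $l<j$. The claim follows from the update of $e$. ∎

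**Lemma 2.** *For some $C=C(\delta)$, a clean step occurs by time $Cn/\log n$ with probability at least $1-4\eta$.*

*Proof.* Let $R$ be the power of two in $[C_0n/\log n,\,2C_0n/\log n)$, where $C_0=C_0(\delta)$ is large.

*Pruning.* Each step deletes the non-terminal leaves of the subtree $\{v:\ell_v=1\}$. Let $H\supseteq P$ be this subtree at step $R-1$. A non-terminal leaf at step $j\ge1$ has a neighbor that was a non-terminal leaf at step $j-1$ and was then deleted. So a path of $R-1$ deleted nodes hangs from each non-terminal leaf of $H$. These paths are disjoint because the graph is a tree. Thus $H$ has at most $n/R$ non-terminal leaves, and hence at most $n/R$ nodes of degree at least three.

The nodes with $o_v^R=1$ are the non-terminals of degree at most two in $H$. Call their components *corridors*, and call the other nodes of $H$ *closed*. There are at most $n/R+2$ closed nodes. Root $H$ at $s$. The lowest node of a corridor is a non-terminal leaf or the parent of a closed node, so there are at most $2n/R+2$ corridors. A corridor node on $P$ has both its $H$-neighbors on $P$. Every corridor therefore lies inside $P$ or is disjoint from it.

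*Sharing.* The value $y_v^{2R-1}$ is $0$ outside $H$ and is $\xi_v$ at a closed node. At a corridor node it is the largest $\xi$ in its *window*, the set of nodes of that corridor within distance $R-1$. For $v\in H$, call the node supplying this value the *leader* of $v$. The leader lies on $P$ exactly when $v$ does.

Suppose two adjacent corridor nodes have different windows. The symmetric difference has at most two nodes and the union has at least $R$. So their leaders differ with probability at most $2/R$. The number $N$ of leaders therefore satisfies
$$\mathbb EN\le(n/R+2)+(2n/R+2)+2n/R=5n/R+4.$$
If $C_0\ge20/\eta$, Markov's inequality gives $N\le\frac14\log n+4/\eta$, except with probability $\eta$.

*Guessing.* Let $B=\lceil\log(n^2/\eta)\rceil$. For large $C_0$ we have $B\le R$. The $B$-digit binary prefixes of the $\xi_v$ are distinct, except with probability $\eta$. Distinct prefixes determine the leaders. Condition on distinct prefixes for which the bound on $N$ holds.

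The map $\Delta^B$ sends each dyadic interval of length $2^{-B}$ affinely onto $[0,1]$, and $\Delta^2$ does the same for each quarter. So the quarters containing $\Delta^{B+2l}(\xi_v)$ are independent and uniform over all $v$ and $l\ge0$. Also $x_v^{2R+l}=\Delta^l(y_v^{2R-1})$ for $0\le l<2R$, and $\Delta(0)=0$.

We thus have $R/2$ independent trials, at steps $2R+B+2l$ with $0\le l<R/2$. In each, with probability $4^{-N}$, we have $x_v\ge3/4$ on $P$ and $x_v\le1/4$ elsewhere. All trials fail with probability at most
$$\exp\bigl(-4^{-4/\eta}n^{-1/2}R/2\bigr).$$
Finally, every $\zeta_{v,i}$ is at least $2$ from step $2R$ on, except with probability $2nm\kappa\gamma^{-2R}$. For large $C_0$, these last two probabilities are at most $\eta$ for all $n\ge2$. Outside the four exceptional events, the step after a successful trial is clean and is at most $4R$. ∎

**Completing the proof.** Assume the event of Lemma 2, and let $Z_i=\max_{v\in P\setminus\{s\}}1/u_{v,i}\ge1$. An unsound step has $c^j\le\exp(-\Lambda\gamma^j)$. A clean step has $c^j\ge1-\epsilon$.

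By (1), the sampled rule stops at a sound step, no later than the first clean step, except with probability $2\eta$. The expected rule always stops by that step. Its weights sum to a number in $[1-\eta,1]$. By (1), unsound steps have total weight at most $\eta$ and contribute at most $\eta$ to each $e$-coordinate. Under either rule, Lemma 1 puts the $i$-th pooled output in $[(1-3\eta)Z_i,(1+\eta)Z_i]$.

The number $1/Z_i$ is a minimum of $\kappa d$ uniform variables. It therefore equals $1-\exp(-X_i/(\kappa d))$ for independent standard exponentials $X_i$. Since $1/y\le1/(1-e^{-y})\le1/y+1$ for $y>0$,
$$\kappa d/X_i\le Z_i\le\kappa d/X_i+1.$$
By the choice of $m$, except with probability $\eta$,
$$(1-4\eta)d\le\frac{1-3\eta}{1+\eta}\,d\le\hat d\le(1+\eta)\Bigl(\frac d{1-\eta}+\eta\Bigr)\le(1+5\eta)d.$$
The total failure probability is at most $7\eta\le\delta$. ∎

### B.2 Proof of Theorem 2: power of the expected rule

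Let $R=\min\bigl(n,\lceil\sqrt{8n\ln n/(w-1)}\rceil\bigr)$. From one random feature, each node obtains an identifier and $(w-1)R$ priorities, all independent and uniform in $\{1,\dots,n^4\}$. A steep piecewise linear staircase does this exactly at all nodes, except with total probability $n^{-3}$.

**Reporting.** For the first $R$ steps, each node collects its depth-$R$ view. If the identifiers are distinct, this view determines all edges incident to nodes within distance $R-1$, with the labels of their endpoints.

One readout coordinate is always $1$. The other $w-1$ coordinates, during steps $R+1,\dots,2R$, form $(w-1)R$ slots. In each slot, a node presents the lexicographic rank of the tuple (step number, its priority for the slot, its view). At the other steps up to $2R+1$, it uses dummy values for the last two entries. Pooled vectors from different steps are then different, and each slot reveals the view of a node of highest priority.

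If $R=n$, any one view contains the whole graph. Otherwise, by connectivity, each node $v$ has at least $R$ nodes within distance $R-1$. In a given slot, with probability at least $R/(2n)$, the priorities are distinct and one of these nodes has the largest. These events are independent across slots. All of them fail with probability at most
$$\exp\bigl(-(w-1)R^2/(2n)\bigr)\le n^{-4}.$$
So the reports determine the instance, except with probability $2n^{-3}+1/(2n^2)\le1/n$. This includes staircase failures and identifier collisions.

**Remembering.** Only finitely many pooled vectors $M$ can occur. Assign them distinct primes $\mathfrak p(M)$. Set $1-c^j=\mathfrak p(M^j)^{-\lambda}$ for $j\le2R$, with $\lambda>0$ so small that the product of these $2R$ factors always exceeds $\epsilon$. Set $1-c^{2R+1}=\epsilon$. The network stops at step $2R+1$, and its constant coordinate is returned as
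$$\sum_jp^j=1-\epsilon\Bigl(\prod_{j\le2R}\mathfrak p(M^j)\Bigr)^{-\lambda}.$$
By unique factorization, this number determines all reports. The head outputs $\Phi$ of their union when that union is a valid instance, and $0$ otherwise.

**Realization.** A node's knowledge, including the step number, ranges over a finite set. Store its $a$-th element as $(n+1)^a$ in one extra coordinate. The sum over neighbors then determines their multiset of states. The update, the confidence logit and the head are functions on finite subsets of Euclidean spaces, so ReLU MLPs realize them exactly. ∎

### B.3 Proof of Theorem 3: fixed depth and sampled stopping

Call a map $M:\{0,1\}^k\to\mathbb R^w$ *pooled* if
$$M(z)=\max(Y_0,Y_1(z_1),\dots,Y_k(z_k))$$
for a vector $Y_0$ and maps $Y_i:\{0,1\}\to\mathbb R^w$.

**Lemma 3.** *Let $M^1,\dots,M^J$ be pooled maps and $\mathcal A_1,\dots,\mathcal A_J\subseteq\mathbb R^w$. A rule finds the first $j$ with $M^j(z)\in\mathcal A_j$ and answers with a function of $(j,M^j(z))$. It fails if there is no such $j$. If $k\ge\max(250w,\,20\log(100J))$, the rule returns the parity of a uniform $z$ with probability at most $0.61$.*

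*Proof.* Fix one pooled map $M$. Call $z$ *unstable* if more than $k/10$ of its single-bit flips change $M$.

For $S\subseteq[k]$ with $|S|=w$, let $M_S(z)$ be the maximum of $Y_0$ and the $Y_i(z_i)$ with $i\in S$. Every $z$ has a *witness* $S$ with $M_S(z)=M(z)$, since one index per coordinate suffices.

Fix $S$ and the bits in $S$. Call $i\notin S$ *constrained* if $Y_i(0)\not\le M_S$ or $Y_i(1)\not\le M_S$. If $S$ is a witness, flipping an unconstrained bit outside $S$ leaves $M$ unchanged. So $S$ can witness an unstable point only if more than $k/10-w$ indices are constrained. Each constrained index has at most one value compatible with $S$ being a witness. Hence
$$\Pr[z\text{ is unstable}]\le\binom kw2^{w-k/10}\le(2ek/w)^w2^{-k/10}\le2^{-k/20},$$
where the last step uses $k\ge250w$.

Now let $z'$ be $z$ with a uniformly chosen bit flipped, and let $\tau(z)$ be the index selected by the rule. A union bound over the $J$ maps gives
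$$\Pr\bigl[\tau(z)\text{ exists and }M^{\tau(z)}(z)\ne M^{\tau(z)}(z')\bigr]\le\tfrac1{10}+J2^{-k/20}\le0.11.$$
If the rule is right on both $z$ and $z'$, its two answers differ. Then $M^j(z)\ne M^j(z')$ for $j=\min(\tau(z),\tau(z'))$. The pair $(z,z')$ is exchangeable, so this has probability at most $0.22$. The success probability $p$ therefore satisfies $2p-1\le0.22$. ∎

**Paths that encode parity.** Given $T\ge1$, put $k=\lfloor n/(16T)\rfloor-1$. We may assume $k\ge1$, since otherwise $T>n/32$. Take disjoint paths $A_0,B_0,\dots,A_k,B_k$ with $4T$ nodes each. Use all remaining nodes to form a path joining the left ends of $A_0$ and $B_0$.

For $z\in\{0,1\}^k$, *junction* $i$ joins the right ends of $(A_{i-1},B_{i-1})$ to the left ends of $(A_i,B_i)$ if $z_i=0$, and to those of $(B_i,A_i)$ if $z_i=1$. Let $s$ be the left end of $A_0$ and $t$ the right end of $A_k$. The resulting graph $G_z$ is always a path, and
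$$d=\begin{cases}4T(k+1)-1<n/4&\text{if }z\text{ has even parity},\\ n-4T(k+1)\ge3n/4&\text{if }z\text{ has odd parity}.\end{cases}$$
Comparing a successful prediction with $3n/8$ reveals the parity.

For fixed features, the states $h_v^0,\dots,h_v^T$ can depend on $z_i$ only if $v$ is among the $T$ nodes nearest to junction $i$ in one of its four segments. So each node depends on at most one bit, and $M^1,\dots,M^T$ are pooled maps.

**Parts (a) and (b).** Implement sampling by comparing each $c^j$ with an independent uniform threshold. By averaging, we can fix the features, the thresholds and any identifiers or shared randomness so that the success probability over uniform $z$ is at least $2/3$.

At fixed depth, Lemma 3 with $J=1$ gives $k<250w$, which proves (a). Under the sampled rule we may assume $T\le n$. Lemma 3 with $J=T$ then gives $k<\max(250w,20\log(100n))$, which proves (b).

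**Part (c).** Now put $k=w+1$ and $L=\lfloor n/(8k)\rfloor$. We may assume $1\le T<L$, since otherwise the bound holds. Divide the nodes into $k$ blocks of $L+1$ nodes and spacer paths $S_0,\dots,S_{2k}$ of at least $2L$ nodes. This needs at most $8kL\le n$ nodes, and any surplus goes into $S_{2k}$.

For $x\in[L]^k$, form a path by placing the first $x_i$ nodes of block $i$ between $S_{i-1}$ and $S_i$, and the rest between $S_{k+i-1}$ and $S_{k+i}$. Fix $s\in S_0$ and $t\in S_k$. Then $d$ equals $\sum_ix_i$ plus a constant.

Fix all features, and let $x$ be uniform. Up to time $T$, each node depends on at most one $x_i$. So $M^j(x)=\max(Y_0^j,Y_1^j(x_1),\dots,Y_k^j(x_k))$. Let $M^j_{-i}$ be this maximum with the $i$-th term omitted. Since $k>w$, for every $x$ some $i\in[k]$ has $M^j(x)=M^j_{-i}(x)$.

The value $\rho(M^j_{-i}(x))$ does not depend on $x_i$, so it is within less than $1/2$ of $d$ with probability at most $1/L$. A union bound over $i$ and $j\le T$ gives $2/3\le Tk/L$. Thus $T\ge2L/(3k)=\Omega(n/w^2)$. ∎

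### B.4 Proof of Theorem 4: expected stopping

The expected rule can remember all $wT$ pooled numbers. We show that many junctions affect none of them.

We use two facts about a Poisson process $\Pi$ with finite intensity measure $\nu$ [22]. The *Harris–FKG inequality* states that events increasing in $\Pi$ are positively correlated. The *Poincaré inequality* states that, for bounded measurable $F$,
$$\operatorname{Var}F(\Pi)\le\int\mathbb E\bigl[(F(\Pi\cup\{y\})-F(\Pi))^2\bigr]\,d\nu(y).$$

**Lemma 4.** *There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$ and $W\le K\ln K/100$, and let $\mu$ be any probability measure on $\mathbb R^W$. If $M_0$ is the maximum of $2K$ independent samples from $\mu$, then with probability at least $0.99$,*
$$\mu\{x:x\le M_0\}\ge K^{-1/10}.$$

*Proof.* By the quantile representation (Sklar's theorem), $\mu$ is the image of a measure with uniform marginals under coordinatewise nonincreasing maps. So it suffices to treat a measure $\mu$ on $[0,1]^W$ with uniform marginals, with the order reversed. Say that $y$ *covers* $x$ in coordinate $c$ if $y_c\le x_c$. We must bound from below the measure of the points that the sample covers in every coordinate. All $o(1)$ terms below are uniform in $\mu$ and $W$.

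Put $\theta=K^{-0.9}$. Except with probability $We^{-2K\theta}=o(1)$, every coordinate has a sample below $\theta$. On that event, a point $x$ only needs covering in the coordinates where $x_c<\theta$.

Call a point *light* if at most $2W\theta$ of its coordinates are below $\theta$. By Markov's inequality, the light points have measure $\lambda\ge1/2$. Extend the sample to an infinite sequence, and let $\Pi$ consist of the light points among its first $\operatorname{Poisson}(K)$ terms. This is a Poisson process with intensity $K\mu|_{\rm light}$. It is contained in the original sample, except with probability $1/K$. Define
$$F(\Pi)=\mu\{x\text{ light}:\ \Pi\text{ covers }x\text{ in every coordinate with }x_c<\theta\}.$$

*Mean.* Let $H_c(r)=\mu\{y\text{ light}:y_c\le r\}$. The process covers $x$ in coordinate $c$ with probability $1-e^{-KH_c(x_c)}$. Since $H_c$ is continuous, $H_c(x_c)$ is uniform on $[0,\lambda]$ when $x$ is drawn from $\mu$ conditioned on being light. The Harris–FKG and Jensen inequalities give
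$$
\begin{aligned}
\mathbb EF&\ge\int_{\rm light}\prod_{c=1}^W\bigl(1-e^{-KH_c(x_c)}\bigr)\,d\mu(x)\\
&\ge\lambda\exp\Bigl(\frac W\lambda\int_0^\lambda\ln(1-e^{-Kr})\,dr\Bigr)
\ge\frac12\exp\Bigl(-\frac{\pi^2W}{3K}\Bigr)\ge\frac12K^{-1/30}.
\end{aligned}
$$
Here we used $\int_0^\infty\ln(1-e^{-r})\,dr=-\pi^2/6$.

*Variance.* Adding a light point $y$ changes the status of $x$ only if $y_c\le x_c<\theta$ for some $c$. At most $2W\theta$ coordinates have $y_c<\theta$, and each accounts for a set of $x$ of measure at most $\theta$. By the Poincaré inequality,
$$\operatorname{Var}F\le K(2W\theta^2)^2\le K^{-0.6}\ln^2K.$$
Chebyshev's inequality gives $F\ge\frac14K^{-1/30}$ with probability $1-o(1)$. For large $K$ this exceeds $K^{-1/10}$. ∎

**Setting the parameters.** Suppose $T<\frac1{200}\sqrt{n\ln n/w}$. Use the paths $G_z$ of B.3, with $k=\lfloor n/(16T)\rfloor-1$. Put $K=\lfloor k/3\rfloor$ and $W=wT$. For large $n$ and $w\le n^{1/5}$,
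$$K\ge\frac n{100T}\ge2\sqrt{\frac n{\ln n}},\qquad\ln K\ge\tfrac13\ln n,\qquad\sqrt K\ge250w.$$
It follows that
$$W\le\frac{n\ln n}{40000\,T}\le\frac{K\ln K}{100}.$$
Call junctions $2K+1,\dots,3K$ *free*, and choose their bits uniformly. Set all other bits to $0$.

**Finding hidden junctions.** Consider one edge of a junction. Let $U$ and $V$ be the feature strings of the $2T$ nodes to its left and to its right. These nodes are non-terminals of degree two. The strings determine the states, up to time $T$, of the $T$ nodes on each side of the edge. Let $\psi(U,V)\in\mathbb R^W$ be the maximum of $(\pi(h_v^1),\dots,\pi(h_v^T))$ over those nodes.

The function $\psi$ is the same for all junction edges. Different junctions use disjoint strings, because each segment has $4T$ nodes.

Let $M_0$ be the maximum of $\psi$ over the edges from $A_{i-1}$ to $A_i$ with $i\le2K$. By Lemma 4, except with probability $0.01$, the indicator $I(U,V)=\mathbf 1[\psi(U,V)\le M_0]$ has mean $p\ge K^{-1/10}$ over fresh strings. Condition on features of the first $2K$ junctions for which this holds.

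A free junction has independent left strings $U,U'$ and right strings $V,V'$. Call it *hidden* if $I=1$ on all four left–right pairs. Two applications of Cauchy–Schwarz show that this has probability
$$\mathbb E_{U,U'}\bigl(\mathbb E_V\,I(U,V)I(U',V)\bigr)^2\ge\Bigl(\mathbb E_V\bigl(\mathbb E_U\,I(U,V)\bigr)^2\Bigr)^2\ge p^4\ge K^{-2/5}.$$
These events are independent across the $K$ free junctions and do not involve $z$. The expected number of hidden junctions is at least $K^{3/5}$. By Chebyshev's inequality, for large $K$ there are at least $\sqrt K$ of them, except with probability $0.01$.

**Completing the proof.** Fix features with at least $\sqrt K$ hidden junctions, and fix the bits of all non-hidden junctions. For either value of its bit, a hidden junction contributes at most $M_0$ to $(M^1,\dots,M^T)$. The value $M_0$ is already attained by nodes that see no free junction. Hence $M^1,\dots,M^T$ do not depend on the hidden bits.

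The confidences, the event of stopping by step $T$, and the weights $p^j$ are therefore fixed as well. If the network has not stopped by step $T$, it fails. Otherwise each returned state $\sum_jp^jh_v^j$ depends on at most one hidden bit. The final readout is then a pooled map of at least $250w$ uniform bits, and a successful prediction reveals their parity.

By Lemma 3 with $J=1$, the conditional success probability is at most $0.61$. The average success probability over our instances is thus at most $0.61+0.02<2/3$, a contradiction. ∎
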